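# Sharp Bounds for the Effect of Noise-Dependent Relaxation Parameters in Constrained Block Iterative Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the relaxation parameters of the projected block iterative method (P-BIM) are computed from noisy data, part of the noise error is caused by the change of the parameters alone. We determine the worst-case order of this part for a fixed number of blocks. We assume that the noise-free block problems have a common minimizer at distance $R$ from the starting point, that the noise-free parameter is constant, and that all parameters lie in a compact subinterval of $(0,2)$.

Let the parameters change by at most $\gamma$, and put $N=\min\{k,1/\gamma\}$. If the new parameters are monotone or constant on each cycle, the $k$th iterate moves by $O(\gamma R\sqrt{\log N})$. An example with one equation, a polytope and constant parameters shows that the logarithm is necessary, whereas for box constraints it disappears. For arbitrary changes the sharp order is $\gamma R\sqrt N$, attained with two blocks, five unknowns and a box. Both lower bounds persist at all later iterates. For consistent noise-free data the order is $\gamma R$ in all cases. No bound depends on the dimension or on the smallest singular value.

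## 1. Introduction

In computerized tomography an image $x\in\mathbb R^n$, known to satisfy convex constraints, has to be recovered from an ill-conditioned system
$$Ax=b,\qquad b=\bar b+\delta b,\tag{1.1}$$
where $\delta b$ is noise. Iterative methods for (1.1) contain relaxation parameters, and some rules compute these from the data. The noise then reaches the iterates both through the right-hand side and through the parameters. This paper is about the second route.

### 1.1. The block-iterative algorithm

Split (1.1) into row blocks $A_tx=b^t$, $t=1,\dots,p$, and let $C_1,\dots,C_p$ be nonempty closed convex sets. We absorb any weight matrices into the blocks and scale so that $\|A_t\|\le1$. With $[k]=(k\bmod p)+1$, P-BIM reads
$$x^{k+1}=P_{C_{[k]}}\Big(x^k+\theta_kA_{[k]}^T\big(b^{[k]}-A_{[k]}x^k\big)\Big).\tag{1.2}$$
The steps $k=ap,\dots,ap+p-1$ form *cycle* $a$. For $p=1$ the method is projected SIRT. Put
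$$f_t(x)=\tfrac12\|A_tx-\bar b^t\|^2,\qquad F=\bigcap_{t=1}^p\operatorname*{argmin}_{C_t}f_t,\qquad R=\operatorname{dist}(x^0,F).$$

We assume throughout that $F\ne\emptyset$ and that all relaxation parameters lie in $[\varepsilon,2-\varepsilon]$ for some $\varepsilon\in(0,1)$. These are the hypotheses of the convergence theorem of Mirzapour, Cegielski and Elfving [7, Section 1]. For $p=1$ the first one only says that the constrained least squares problem has a solution.

The problem is *consistent* if all $f_t$ vanish on $F$. A *box* is a product of closed, possibly unbounded, intervals.

### 1.2. Noise error

We compare three runs of (1.2) from the same point $x^0$:

- $\bar x^k$ uses the exact data $\bar b$ and a constant parameter $\bar\theta$;
- $y^k$ uses the exact data and parameters $\theta_k$ with $|\theta_k-\bar\theta|\le\gamma$;
- $x^k$ uses the noisy data $b$ and the parameters $\theta_k$.

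The noise error is $x^k-\bar x^k=(x^k-y^k)+(y^k-\bar x^k)$. A routine energy argument, recalled after Lemma 2.1, gives
$$\|x^k-y^k\|\le c\,\delta\sqrt k,\qquad \delta=\max_t\|\delta b^t\|.\tag{1.3}$$
Our subject is the *relaxation error* $y^k-\bar x^k$.

Noise error bounds were obtained for SIRT in [3], for projected SIRT in [2], and for unconstrained block iteration in [8]. A recent statistical analysis for Kaczmarz's method is given in [5].

The closest result is [7, Theorem 3.1], which treats P-BIM with noise-dependent parameters. Its bound contains a term of order
$$\gamma\,\hat u\,\min\{k,\underline\sigma^{-2}\}.\tag{1.4}$$
Here $\underline\sigma$ is the smallest nonzero singular value of the blocks, and $\hat u$ is the largest gradient norm along the noise-free run. That theorem needs neither $F\neq\emptyset$ nor a constant $\bar\theta$, but it adds a Tikhonov term of weight $\underline\sigma^2$ to the iteration. Together with an unproved estimate of $\hat u$, it is the basis of the $\Gamma$-rule of [7, Section 4] for choosing $\theta_k$. The authors note that the dependence of their estimates on $\underline\sigma$ is unrealistic. We ask what the best replacement of (1.4) is for the unregularized iteration (1.2).

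Proximal sequences with different step sizes are classically compared at equal accumulated step length [6, 9], and we borrow this idea. The estimates there contain a discretization error that does not vanish as the two step sequences approach each other, so they do not answer our question.

### 1.3. Results

We call $\{\theta_k\}$ *balanced* if it is constant on each cycle, or if $\sum_k|\theta_{k+1}-\theta_k|\le3\gamma$. Monotone sequences are balanced, and for $p=1$ every sequence is. Put
$$N=\min\{k,1/\gamma\}.$$

**Theorem 1.1.** *Under the above assumptions, let $0<\gamma\le1/2$ and $k\ge2$. Then $\|y^k-\bar x^k\|$ is at most*

- *(a) $c\gamma R$ if the problem is consistent;*
- *(b) $c\gamma R\sqrt N$ in general;*
- *(c) $c\gamma R\sqrt{\log N}$ if $\{\theta_k\}$ is balanced;*
- *(d) $c\gamma R$ if $\{\theta_k\}$ is balanced and every $C_t$ is a box.*

*The constant $c$ depends only on $\varepsilon$ in (a) and (b), and only on $\varepsilon$ and $p$ in (c) and (d).*

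Our main results show that neither $\sqrt{\log N}$ nor $\sqrt N$ can be improved.

**Theorem 1.2.** *For every $0<\gamma\le1/3200$ and $k\ge2$ there is a problem with $p=1$, a single equation, a polytope $C_1$, at most $N+2$ unknowns and $R>0$, for which $\bar\theta=1$ and $\theta_j\equiv1+\gamma$ give*
$$\|y^j-\bar x^j\|\ge\tfrac1{60}\,\gamma R\sqrt{\log N}\qquad\text{for all }j\ge k.$$

**Theorem 1.3.** *For every $0<\gamma\le1/4$ and $k\ge4$ there is a problem with $p=2$, $C_1=C_2=[0,1]^5$ and $R>0$, for which $\bar\theta=1$, $\theta_{2i}=1$ and $\theta_{2i+1}=1-\gamma$ give*
$$\|y^j-\bar x^j\|\ge\tfrac1{110}\,\gamma R\sqrt N\qquad\text{for all }j\ge k.$$

Take $k\ge1/\gamma$ and use Remark 4.1 for the remaining cases. The worst case of $\sup_j\|y^j-\bar x^j\|/R$ then has the following order as $\gamma\to0$. The same table holds for the distance between the limits, divided by $R$.

| Change of parameters | Consistent | Boxes | Closed convex sets |
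|---|---|---|---|
| balanced, $p\ge1$ | $\gamma$ | $\gamma$ | $\gamma\sqrt{\log(1/\gamma)}$ |
| arbitrary, $p\ge2$ | $\gamma$ | $\sqrt\gamma$ | $\sqrt\gamma$ |

The proof of Theorem 1.2 starts from a trajectory whose length exceeds its diameter by the square root of a logarithm. This phenomenon is known for gradient descent on quadratics [4]. We also use the standard device of building a convex set from prescribed points and normals [10]. The new step is a polytope on which the small changes of all the steps are turned into one direction, add up, and survive in the limit.

### 1.4. Organization

Section 2 collects the basic estimates. Theorem 1.1 is proved in Section 3, where it is also applied to the $\Gamma$-rule. Section 4 contains the two constructions and can be read independently.

## 2. Analysis of the iteration

The letter $c$ denotes positive constants that may change from line to line. They depend only on $\varepsilon$ in Lemmas 2.1 and 2.2 and in Section 3.1, and only on $\varepsilon$ and $p$ elsewhere.

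A vector $\nu$ is *normal* to $C$ at $x\in C$ if $\langle\nu,z-x\rangle\le0$ for all $z\in C$, or equivalently if $P_C(x+\nu)=x$. Normals $\nu,\nu'$ at $x,x'$ satisfy $\langle\nu-\nu',x-x'\rangle\ge0$. We write
$$y^{k+1}=y^k-\theta_k\big(\nabla f_{[k]}(y^k)+\nu^k\big),\qquad \bar x^{k+1}=\bar x^k-\bar\theta\big(\nabla f_{[k]}(\bar x^k)+\mu^k\big),\tag{2.1}$$
with $\nu^k$ and $\mu^k$ normal to $C_{[k]}$ at $y^{k+1}$ and $\bar x^{k+1}$.

Fix $x^*\in F$ with $\|x^0-x^*\|=R$ and put $g_t=\nabla f_t(x^*)$. Then $-g_t$ is normal to $C_t$ at $x^*$, and $\nabla f_t(x)=A_t^TA_t(x-x^*)+g_t$.

**Lemma 2.1.** *Let $\|B\|\le1$, $\theta\in[\varepsilon,2-\varepsilon]$, $r=Bw-\xi$ and $w^+=w-\theta(B^Tr+\omega)$. Then, for every vector $\beta$,*
$$\|w^+\|^2+c^{-1}\big(\|r\|^2+\|\omega\|^2+\|w^+-w\|^2\big)+2\theta\langle\omega,w^+-\beta\rangle\le\|w\|^2+c\big(\|\xi\|^2+\|\beta\|^2\big).$$

*Proof.* Taking squared norms in $w^++\theta\omega=w-\theta B^Tr$ gives
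$$\|w^+\|^2+2\theta\langle\omega,w^+\rangle+\theta^2\|\omega\|^2\le\|w\|^2-\theta(2-\theta)\|r\|^2-2\theta\langle r,\xi\rangle.$$
Apply Young's inequality to $\langle r,\xi\rangle$ and $\langle\omega,\beta\rangle$, and use $\|w^+-w\|\le2(\|r\|+\|\omega\|)$. ∎

For $w=x^k-y^k$, $\xi=\delta b^{[k]}$ and $\beta=0$, the vector $\omega$ is a difference of normals, so $\langle\omega,w^+\rangle\ge0$. Summation gives (1.3).

**Lemma 2.2.** *We have $\|y^k-x^*\|\le R$ and*
$$\sum_{k\ge0}\Big(\|A_{[k]}(y^k-x^*)\|^2+\|y^{k+1}-y^k\|^2+\langle g_{[k]},y^{k+1}-x^*\rangle\Big)\le cR^2,\tag{2.2}$$
*where all terms are nonnegative. The same holds for $\bar x^k$. If $\tilde y^k$ is the run from $x^0$ with exact data and parameters $\tilde\theta_k$, then*
$$\|y^k-\tilde y^k\|\le cR\Big(\sum_{j<k}|\theta_j-\tilde\theta_j|^2\Big)^{1/2}.\tag{2.3}$$

*Proof.* Use Lemma 2.1 with $w=y^k-x^*$, $\omega=\nu^k+g_{[k]}$, $\xi=0$ and $\beta=0$. Since $\langle\omega,w^+\rangle\ge\langle g_{[k]},w^+\rangle\ge0$, summation proves the first assertions.

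By (2.1), $y^{k+1}$ is the projection of
$$y^{k+1}+\tilde\theta_k\nu^k=y^k-\tilde\theta_k\nabla f_{[k]}(y^k)+(1-\tilde\theta_k/\theta_k)(y^{k+1}-y^k).$$
The projection and the gradient step are nonexpansive. Hence step $k$ increases $\|y^k-\tilde y^k\|$ by at most $\varepsilon^{-1}|\theta_k-\tilde\theta_k|\,\|y^{k+1}-y^k\|$. Now (2.3) follows from (2.2) and the Cauchy–Schwarz inequality. ∎

The next lemma is a discrete, cyclic counterpart of the smoothing estimates for convex gradient flows [1]. Put $d^k=\bar x^{k+p}-\bar x^k$ and $v^k=\bar x^{k+1}-\bar x^k$, and define $\rho_a\ge0$ by
$$\rho_a^2=\sum_{k=ap}^{ap+p-1}\big(\|v^k\|^2+\|A_{[k]}(\bar x^k-x^*)\|^2\big).$$
By (2.2), $\sum_a\rho_a^2\le cR^2$.

**Lemma 2.3.** *We have $\|d^k\|\le cR/(k+1)$ and*
$$\sum_{k\ge0}(k+1)\|d^k\|^2+\sum_{k\ge0}(k+1)^2\big(\|d^{k+1}-d^k\|^2+\|\mu^{k+p}-\mu^k\|^2\big)\le cR^2.$$

*Proof.* Lemma 2.1 with $w=d^k$ and $\omega=\mu^{k+p}-\mu^k$ gives
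$$\|A_{[k]}d^k\|^2+\|\mu^{k+p}-\mu^k\|^2+\|d^{k+1}-d^k\|^2\le c\big(\|d^k\|^2-\|d^{k+1}\|^2\big).\tag{2.4}$$
In particular $\|d^k\|$ is nonincreasing.

Put $D_a=\|d^{ap}\|^2$ and $\phi_k=\bar\theta\langle g_{[k]},\bar x^{k+1}-x^*\rangle\ge0$, and let $\Phi_a$ be the sum of $\phi_k$ over cycle $a$. Then $\sum_a\Phi_a\le cR^2$ by (2.2). Since $\langle\mu^{k+p},d^{k+1}\rangle\ge0$, (2.1) yields
$$\langle v^{k+p},d^{k+1}\rangle\le\phi_k-\phi_{k+p}-\bar\theta\big\langle A_{[k]}(\bar x^{k+p}-x^*),A_{[k]}d^{k+1}\big\rangle.$$

Sum this over the indices $k$ of cycle $a-1$, for which $\sum v^{k+p}=d^{ap}$. For these $k$, (2.4) bounds both $\|d^{ap}-d^{k+1}\|$ and $\|A_{[k]}d^{k+1}\|$ by $c(D_{a-1}-D_a)^{1/2}$. Therefore
$$D_a\le\Phi_{a-1}-\Phi_a+c\rho_a(D_{a-1}-D_a)^{1/2}.$$

Let $S_m=\sum_{a=1}^maD_a$. Summation by parts gives
$$\sum_{a=1}^ma(\Phi_{a-1}-\Phi_a)\le cR^2,\qquad\sum_{a=1}^ma^2(D_{a-1}-D_a)\le D_0+3S_m\le4R^2+3S_m.$$
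By the Cauchy–Schwarz inequality, $S_m\le cR^2+cR\sqrt{R^2+S_m}$, so $S_m\le cR^2$ for all $m$.

Monotonicity of $\|d^k\|$ now gives $\sum(k+1)\|d^k\|^2\le cR^2$ and the pointwise bound. The remaining sum is bounded by (2.4) and another summation by parts. ∎

## 3. P-BIM and its relaxation error

### 3.1. Arbitrary parameters

*Proof of Theorem 1.1 (a) and (b).* Put $w^k=y^k-\bar x^k$ and $\lambda=\bar\theta/\theta_k$, so that $|1-\lambda|\le\gamma/\varepsilon$. By (2.1), Lemma 2.1 applies with $\beta=0$ and
$$\xi=(\lambda-1)A_{[k]}(\bar x^k-x^*),\qquad\omega=\nu^k-\lambda\mu^k+(1-\lambda)g_{[k]}.$$
Since $\lambda\mu^k$ is normal at $\bar x^{k+1}$,
$$\langle\omega,w^{k+1}\rangle\ge-|1-\lambda|\big(\langle g_{[k]},y^{k+1}-x^*\rangle+\langle g_{[k]},\bar x^{k+1}-x^*\rangle\big).$$
Summing and using (2.2), we get $\|w^k\|^2\le c\gamma^2R^2+c\gamma R^2$.

In the consistent case all $g_t$ vanish and the second term is absent, which proves (a). In general we have $\|w^k\|\le cR\sqrt\gamma$, while (2.3) gives $\|w^k\|\le c\gamma R\sqrt k$. This proves (b). ∎

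### 3.2. Balanced parameters

*Proof of Theorem 1.1 (c) and (d).* Suppose that the total variation of $\{\theta_k\}$ is at most $3\gamma$. Replace each $\theta_k$ by the first parameter of its cycle. The absolute changes sum to at most $3p\gamma$, so by (2.3) the iterates move by at most $c\gamma R$.

We may thus assume that the parameter in cycle $a$ is $h_a\bar\theta$, where $|h_a-1|\le\kappa:=\gamma/\bar\theta$. We may also assume $\kappa\le1/8$, since otherwise $\|y^k-\bar x^k\|\le2R\le c\gamma R$.

Write $x_{a,t}=\bar x^{ap+t}$ and $y_{a,t}=y^{ap+t}$ for $0\le t\le p$. For $1\le t\le p$, let $\mu_{a,t}$ and $\nu_{a,t}$ be the normals to $C_t$ at these points from (2.1). Note that $\|x_{a,t}-x_{a,0}\|\le c\rho_a$.

**Step 1: comparison over one cycle.** Choose finitely many weights $\pi^a_j\ge0$ with sum one, a point $Z_a$, and points $q_{a,t}\in C_t$. Define
$$\tilde x_{a,t}=\sum_j\pi_j^ax_{j,t},\qquad\tilde\mu_{a,t}=\sum_j\pi^a_j\mu_{j,t},\qquad z_{a,t}=Z_a+h_a(\tilde x_{a,t}-\tilde x_{a,0}),$$
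$$w_{a,t}=y_{a,t}-z_{a,t},\qquad\alpha_{a,t}=\tilde x_{a,t}-z_{a,t},\qquad\beta_{a,t}=q_{a,t}-z_{a,t},$$
$$\eta_{a,t}=\max\{0,\langle\tilde\mu_{a,t},y_{a,t}-q_{a,t}\rangle\}.$$
As $\nabla f_t$ is affine, (2.1) gives
$$w_{a,t}=w_{a,t-1}-h_a\bar\theta\big(A_t^TA_t(w_{a,t-1}-\alpha_{a,t-1})+\nu_{a,t}-\tilde\mu_{a,t}\big).$$
Moreover $w_{a,t}-\beta_{a,t}=y_{a,t}-q_{a,t}$ and $\langle\nu_{a,t},y_{a,t}-q_{a,t}\rangle\ge0$. By Lemma 2.1,
$$\|w_{a,t}\|^2+c^{-1}\|w_{a,t}-w_{a,t-1}\|^2\le\|w_{a,t-1}\|^2+c\big(\|\alpha_{a,t-1}\|^2+\|\beta_{a,t}\|^2+\eta_{a,t}\big).\tag{3.1}$$

**Step 2: comparison at equal indices.** Take $\pi^a_a=1$, $Z_a=x_{a,0}$ and $q_{a,t}=x_{a,t}$. Then $\eta_{a,t}=0$ and $\alpha_{a,t}=\beta_{a,t}=(1-h_a)(x_{a,t}-x_{a,0})$. For $e_a=\|y_{a,0}-x_{a,0}\|$ we obtain
$$e_{a+1}\le\big(e_a^2+c\gamma^2\rho_a^2\big)^{1/2}+\kappa\|d^{ap}\|,\qquad\|y_{a,t}-x_{a,t}\|\le e_a+c\gamma R.$$
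By induction,
$$e_a\le\Big(c\gamma^2\sum_{j<a}\rho_j^2\Big)^{1/2}+\kappa\sum_{j<a}\|d^{jp}\|.$$
Lemma 2.3 and the Cauchy–Schwarz inequality give
$$\|y^k-\bar x^k\|\le c\gamma R\sqrt{\log(k+2)},\qquad k\ge0.\tag{3.2}$$

**Step 3: a change of time.** Put $K=\lfloor1/(2\kappa)\rfloor$, so that $K\ge4$ and $1/4\le\kappa K\le1/2$. Let $a_0=K$ for (c) and $a_0=1$ for (d).

Define $\tau_{a_0}=a_0$ and $\tau_{a+1}=\tau_a+h_a$. Let $X(\tau)$ be the piecewise linear function with $X(j)=x_{j,0}$. For $a\ge a_0$ we now choose
$$Z_a=X(\tau_a),\qquad\pi^a_j=h_a^{-1}\operatorname{length}\big([\tau_a,\tau_{a+1})\cap[j,j+1)\big).$$
Then $z_{a,p}=X(\tau_{a+1})=z_{a+1,0}$. Hence $w_{a,p}=w_{a+1,0}$, so (3.1) telescopes across cycles, starting from $\|w_{a_0,0}\|=e_{a_0}$. Each $\pi^a$ is supported on at most three consecutive integers, and each integer lies in at most three supports.

The points $Z_a$ and $\tilde x_{a,0}$ are the means of $\tau\mapsto x_{\lfloor\tau\rfloor,0}$ over $[\tau_a,\tau_a+1)$ and $[\tau_a,\tau_a+h_a)$, respectively. Also
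$$\alpha_{a,t}=\tilde x_{a,0}-Z_a+(1-h_a)(\tilde x_{a,t}-\tilde x_{a,0}).$$
With $j=\lfloor\tau_a\rfloor$, this shows $\|\alpha_{a,t}\|\le c\gamma(\rho_j+\rho_{j+1}+\rho_{j+2})$. Thus
$$\sum_{a\ge a_0}\sum_t\|\alpha_{a,t}\|^2\le c\gamma^2R^2.\tag{3.3}$$

Since $|\tau_a-a|\le\kappa(a-1)$, for $a\le K$ we have
$$\pi^a_j=0\ \text{ if }|j-a|>1,\qquad\pi^a_{a\pm1}\le2\kappa a.\tag{3.4}$$
For $a\ge K$, every $j$ in the support of $\pi^a$ satisfies $|j-a|\le\kappa a+1\le5\kappa a$. In both cases $\sum_j\pi^a_j|j-a|\le c\gamma a$.

On the support we have $j+1\ge7a/8$, so Lemma 2.3 gives $\|x_{j,t}-x_{a,t}\|\le cR|j-a|/a$. Together with (3.3) this yields
$$\|z_{a,t}-x_{a,t}\|\le c\gamma R.\tag{3.5}$$
It remains to bound $w_{a,t}$.

**Step 4: the cycles $a\ge K$.** Take $q_{a,t}=\tilde x_{a,t}$, so that $\beta_{a,t}=\alpha_{a,t}$. Normality of $\mu_{j,t}$ gives
$$\eta_{a,t}\le\sum_j\pi^a_j\langle\mu_{j,t},x_{j,t}-\tilde x_{a,t}\rangle=\sum_{i<j}\pi^a_i\pi^a_j\langle\mu_{j,t}-\mu_{i,t},x_{j,t}-x_{i,t}\rangle.$$
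The terms on the right are nonnegative, and only $i\ge K-1$ and $l=j-i\in\{1,2\}$ occur. Summing Lemma 2.1 for $w=\bar x^{k+lp}-\bar x^k$, and then using Lemma 2.3, we get
$$2\bar\theta\sum_{i\ge K-1}\sum_t\langle\mu_{i+l,t}-\mu_{i,t},x_{i+l,t}-x_{i,t}\rangle\le\|x_{K-1+l,0}-x_{K-1,0}\|^2\le cR^2/K^2.$$
Hence
$$\sum_{a\ge K}\sum_t\eta_{a,t}\le c\gamma^2R^2.\tag{3.6}$$

For $a_0=K$, the estimates (3.1), (3.3), (3.5) and (3.6) give $\|y^k-\bar x^k\|\le e_K+c\gamma R$ for all $k\ge Kp$. Since $K\le1/\gamma$, this and (3.2) prove (c).

**Step 5: the cycles $a<K$ for boxes.** Now $a_0=1$. Fix $t\in\{1,\dots,p\}$ and omit it from the notation. For $1\le a\le K$ define $\hat q_a\in C_t$ by
$$(\hat q_a)_i=(x_a)_i\ \text{ if }(\mu_a)_i\ne0,\qquad(\hat q_a)_i=(\tilde x_a)_i\ \text{ otherwise.}$$
We use $q_a=\hat q_a$ for $a<K$, and keep the choice of Step 4 for $a\ge K$.

If $(\mu_a)_i\ne0$, then $(x_a)_i$ is an endpoint of its interval. Thus $(x_{a+1}-x_a)_i$ and $(x_{a-1}-x_a)_i$ cannot have opposite signs, and (3.4) gives
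$$\|\hat q_a-\tilde x_a\|\le c\gamma a\,\|x_{a+1}-2x_a+x_{a-1}\|.$$
The second difference here equals $d^{ap+t}-d^{(a-1)p+t}$. By Lemma 2.3 and (3.3),
$$\sum_{a=1}^K\|\hat q_a-z_a\|^2\le c\gamma^2R^2.\tag{3.7}$$

Put $s_a=y_a-\hat q_a$. In each coordinate, $(\mu_a)_i(s_a)_i\le0$. For $1\le a,j\le K$ we claim that
$$\langle\mu_j,s_a\rangle\le\|\mu_j-\mu_a\|\,\|s_j-s_a\|.\tag{3.8}$$
Indeed, if $(\mu_j)_i(\mu_a)_i>0$, then $(\mu_j)_i(s_a)_i\le0$. In every other coordinate we have $|(\mu_j)_i|\le|(\mu_j-\mu_a)_i|$ and $(\mu_j)_i(s_a)_i\le(\mu_j)_i(s_a-s_j)_i$.

Let $S=\sum_{a=1}^K\sum_{t=1}^p\|w_{a,t}-w_{a,t-1}\|^2$. As $s_a=w_a-(\hat q_a-z_a)$, (3.7) gives
$$\sum_{a=1}^{K-1}\|s_{a+1}-s_a\|^2\le c(S+\gamma^2R^2).$$
Note that $\pi^1_0=0$. From (3.4), (3.8) and Lemma 2.3 we obtain
$$\sum_{a=1}^{K-1}\eta_a\le c\gamma\sum_{a=1}^{K-1}a\,\|\mu_{a+1}-\mu_a\|\,\|s_{a+1}-s_a\|\le c\gamma R\big(\sqrt S+\gamma R\big).\tag{3.9}$$

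Sum (3.1) over the cycles $1,\dots,K$, using $e_1\le c\gamma R$, (3.3), (3.6), (3.7) and (3.9). The result is $S\le c\gamma^2R^2+c\gamma R\sqrt S$, so $S\le c\gamma^2R^2$.

Consequently the error terms of (3.1), summed over all cycles, are at most $c\gamma^2R^2$. Thus $\|w_{a,t}\|\le c\gamma R$ for all $a\ge1$. With (3.5), and (3.2) for cycle $0$, this proves (d). ∎

**Remark 3.1 (the $\Gamma$-rule).** Scale so that $\max_t\|A_t\|=1$. The $\Gamma$-rule gives $\bar\theta=\sqrt2$ for exact data. For noisy data it gives $\theta_0=\theta_1=\sqrt2$, followed by a decreasing sequence [7, Section 4].

Fix $k\ge2$ and suppose that $\gamma=\max_{j<k}|\theta_j-\sqrt2|\le1/2$. Continuing $\theta_0,\dots,\theta_{k-1}$ by the constant $\theta_{k-1}$ yields a balanced sequence. Hence, for boxes with $F\neq\emptyset$ and for all consistent problems, (1.3) and Theorem 1.1 give
$$\|x^k-\bar x^k\|\le c\big(\delta\sqrt k+\gamma R\big).$$
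This needs no Tikhonov term and no estimate of $\hat u$.

## 4. Lower bounds

The notation in each construction is local.

### 4.1. One equation and a polytope

*Proof of Theorem 1.2.* Put $M=(200\gamma)^{-1/4}\ge2$ and $K=\min\{k,\lfloor M\rfloor\}$. Since $\lfloor M\rfloor\ge\sqrt M$ and $1/\gamma=200M^4\le M^{12}$, we have
$$2\le K\le N,\qquad200\gamma K^4\le1,\qquad\log K\ge\tfrac1{24}\log N.\tag{4.1}$$
Let $H_j=1+\frac12+\dots+\frac1j$, with $H_0=0$, and put $H=H_K$. By the Cauchy–Schwarz inequality, $H^2\le2K$. We prescribe both runs and then verify that their convex hull produces them.

**The first run.** The functions $v_j(s)=s^{j-1}\sqrt{1-s}$, $1\le j\le K$, in $L^2(0,1)$ satisfy
$$\langle v_i,v_j\rangle=\frac1{(i+j-1)(i+j)}.$$
Identify their span isometrically with $\mathbb R^K$, and adjoin two further orthonormal vectors $e,e'$. The single equation is $\langle e,x\rangle=0$, and we call $\langle e,x\rangle$ the *height* of $x$.

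For $1\le j\le K$ put
$$u_j=-\sum_{i\le j}v_i,\qquad h_j=\sqrt{1+\frac1{2j}},\qquad X_j=u_j+h_je,\qquad\mu_j=v_j-h_je.$$
Let $u_0=0$, $h_0=h_1$ and $x^0=X_0=h_0e$. A gradient step with parameter $1$ takes $X_{j-1}$ to $u_{j-1}=X_j+\mu_j$.

The $v_j$ have positive inner products, so
$$\|u_i-u_j\|^2\le\|u_K\|^2=\int_0^1\frac{(1-s^K)^2}{1-s}\,ds\le H.$$
As $1\le h_j\le5/4$, it follows that
$$\|X_i-X_j\|^2\le H+\tfrac1{16},\qquad\|\mu_j\|\le2.\tag{4.2}$$

A telescoping sum gives $\langle v_j,u_i\rangle=\frac1{i+j}-\frac1j$. For distinct $i,j\in\{1,\dots,K\}$ we therefore have
$$\langle\mu_j,X_i-X_j\rangle=1+\frac1{i+j}-h_ih_j.$$
Moreover
$$h_i^2h_j^2-\Big(1+\frac1{i+j}\Big)^2\ge\frac{(i-j)^2}{2ij(i+j)}\ge\frac1{4K^3},$$
and $h_ih_j+1+\frac1{i+j}\le3$. Hence
$$\langle\mu_j,X_i-X_j\rangle\le-\frac1{12K^3}.\tag{4.3}$$

**The second run.** Put $W_0=0$ and
$$c_j=\tfrac12jH_j,\qquad W_j=-c_j\Big(v_j+\frac{\|v_j\|^2}{h_j}\,e\Big),\qquad1\le j\le K-1.$$
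From $\|v_j\|^2=1/(2j(2j-1))$ we get
$$\langle\mu_j,W_j\rangle=0,\qquad c_j\|v_j\|^2\le\tfrac14,\qquad\tfrac14H_j\le\|W_j\|\le\tfrac12H_j.\tag{4.4}$$
With $L=\|W_{K-1}\|$ define
$$E_j=W_j\quad(0\le j\le K-2),\qquad E_{K-1}=\tfrac12(W_{K-1}+Le'),\qquad E_K=\tfrac12Le',$$
and put $Y_j=X_j+\gamma E_j$. The last two steps turn the accumulated difference into the direction $e'$, which will be parallel to the solution set.

The height $h_j'$ of $Y_j$ lies in $[h_j-\gamma/4,h_j]$. A gradient step with parameter $1+\gamma$ takes $Y_{j-1}$ to $Y_j+\nu_j$, where
$$\nu_j=\mu_j+\gamma(G_j-E_j),\qquad G_j=E_{j-1}-\langle e,E_{j-1}\rangle e-h'_{j-1}e.$$
We claim that
$$\langle\mu_j,E_j\rangle=0,\qquad\langle G_j-E_j,E_j\rangle\ge0,\qquad1\le j\le K.\tag{4.5}$$

The equality follows from (4.4) and $\mu_j\perp e'$. For the inequality, note that
$$c_{j-1}\langle v_{j-1},v_j\rangle=\big(c_j-\tfrac12\big)\|v_j\|^2,$$
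where the left side is read as $0$ for $j=1$. Hence, for $j\le K-1$,
$$\langle G_j-W_j,W_j\rangle=c_j\|v_j\|^2\Big(-\frac12+\frac{h'_{j-1}}{h_j}-\frac{c_j\|v_j\|^2}{h_j^2}\Big)\ge c_j\|v_j\|^2\Big(-\frac12+\frac34-\frac14\Big)=0.$$
This settles $j\le K-2$. As $G_{K-1}\perp e'$, it also gives $\langle G_{K-1},E_{K-1}\rangle\ge L^2/2=\|E_{K-1}\|^2$. Finally, $\langle G_K,E_K\rangle=L^2/4=\|E_K\|^2$. This proves (4.5).

**The polytope.** Let $C_1=\operatorname{conv}\{X_j,Y_j:1\le j\le K\}$. We check on the generating points that $\mu_j$ is normal to $C_1$ at $X_j$ and that $\nu_j$ is normal at $Y_j$.

For the points with index $j$, (4.5) gives $\langle\mu_j,Y_j-X_j\rangle=0$ and $\langle\nu_j,X_j-Y_j\rangle\le0$.

For the other points, note that $\|E_j\|\le H/2$ and, by (4.5), $\|G_j-E_j\|\le\|G_j\|\le2H$. Let $Z\in\{X_i,Y_i\}$ with $i\ne j$. Both $\langle\mu_j,Z-X_j\rangle$ and $\langle\nu_j,Z-Y_j\rangle$ have the form
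$$\langle\mu_j+\gamma U,\;X_i-X_j+\gamma V\rangle,\qquad\|U\|\le2H,\quad\|V\|\le H.$$
By (4.1)–(4.3), this is at most
$$-\frac1{12K^3}+8\gamma H^2\le-\frac1{12K^3}+16\gamma K<0.$$
It follows that $\bar x^j=X_j$ and $y^j=Y_j$ for $j\le K$.

**The final distance.** The points $X_K$ and $Y_K$ have height $h_K>0$. All other generating points are higher, because $h_{K-1}-h_K\ge1/(5K^2)>\gamma/4$. So $X_K,Y_K\in F$, and both runs are constant from step $K$ on.

Clearly $x^0\notin F$, and (4.2) gives $R^2\le H+\frac1{16}\le2H_{K-1}$. Since $H_{K-1}\ge\log K$, we conclude for $j\ge K$ that
$$\|y^j-\bar x^j\|=\frac{\gamma L}2\ge\frac{\gamma H_{K-1}}8\ge\frac{\gamma R\sqrt{\log K}}{8\sqrt2}\ge\frac{\gamma R\sqrt{\log N}}{60}.\qquad∎$$

### 4.2. Two blocks and a box

In this example the two blocks push two coordinates down at exactly the same speed. Changing the parameter of one block breaks the symmetry. The projection records the resulting drift in a direction that the equations cannot see.

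*Proof of Theorem 1.3.* Put $m=\lfloor N/2\rfloor$. Then $m\ge\max\{2,N/3\}$, $2m\le k$ and $m\gamma\le1$. We first work with $C_1=C_2=\mathbb R^5_+$.

**The problem.** Let $e_1,\dots,e_5$ be the standard basis, and put $\sigma=m^{-1/2}$. The vectors
$$a=(1,1,-\sigma,0,0),\qquad a'=(1,-1,0,-1,1),\qquad\ell=(0,0,0,1,1)$$
are mutually orthogonal. Let $Q$ and $\Pi$ be the orthogonal projections onto $\operatorname{span}\{a,a'\}$ and $\ell^\perp$. For $0<\eta<1$ put
$$A_1=Q+\eta(\Pi-Q),\qquad A_2=\eta\operatorname{diag}(1,1,0,0,0).$$
The range of $A_1$ contains $e_2$, and that of $A_2$ contains $e_1$. We can therefore choose $\bar b^1,\bar b^2$ so that
$$\nabla f_1(x)=A_1^2x+e_2,\qquad\nabla f_2(x)=A_2^2x+(1-\eta^2)e_1.$$
Both gradients are nonnegative at $0$, so $0\in F$. Take $x^0=(2,2,4\sqrt m,0,0)$. Then $R\le\|x^0\|\le\sqrt{20m}$.

Write $s_+=\max\{s,0\}$ and $z=x-A_1^2x$. A cycle with parameters $1,\theta$, where $\theta\le1$, maps $x$ to the point $x^+$ with
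$$\begin{aligned}x_1^+&=\big((1-\theta\eta^2)(z_1)_+-\theta(1-\eta^2)\big)_+,\\ x_2^+&=(1-\theta\eta^2)(z_2-1)_+,\\ x_i^+&=(z_i)_+,\qquad i=3,4,5.\end{aligned}\tag{4.6}$$

**The first run.** For $\theta=1$ we have $x_i^+=(1-\eta^2)(z_i-1)_+$ for both $i=1,2$. The subspace $\{x_1=x_2,\ x_4=x_5=0\}$ contains $x^0$ and is invariant under $Q$ and $\Pi$, hence under (4.6). The second block does not change the last two coordinates. Thus $\langle\ell,\bar x^j\rangle=0$ for all $j$.

**The second run.** Both gradients are orthogonal to $\ell$, and the projection decreases no coordinate. So $\langle\ell,y^j\rangle$ is nondecreasing.

We estimate it after $m$ cycles by first setting $\eta=0$ in (4.6), with $\theta=1-\gamma$. The map becomes
$$x^+=\big(x-ra-qa'-(1-\gamma)e_1-e_2\big)_+,\qquad r=\frac{\langle a,x\rangle}{2+\sigma^2},\quad q=\frac{\langle a',x\rangle}4.$$
We claim that after $i\le m$ cycles
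$$-1\le r\le0,\quad0\le q\le\gamma/3,\quad x_3\ge4\sqrt m-i\sigma,\quad0\le x_1-x_2\le i\gamma,\quad x_5=0.$$

This holds for $i=0$, where $r=q=0$. Assume it for some $i<m$, and let $u$ be the vector whose positive part is $x^+$. Then
$$u_3=x_3+\sigma r\ge4\sqrt m-(i+1)\sigma\ge3\sqrt m,\qquad u_1+u_2=\sigma u_3-(2-\gamma)\ge1,$$
$$u_1-u_2=x_1-x_2-2q+\gamma\in[0,(i+1)\gamma],\qquad u_4=x_4+q\ge0,\qquad u_5=-q.$$
Since $(i+1)\gamma\le1$, only $u_5$ can be negative, and $x^+=u+qe_5$. It follows that
$$r^+=-\frac{2-\gamma}{2+\sigma^2},\qquad q^+=\frac{q+\gamma}4,\qquad x_4^+=x_4+q.$$
This proves the claim. It also shows that $q\ge\gamma/4$ once the first cycle is complete, so $x_4\ge(m-1)\gamma/4\ge m\gamma/8$ after $m$ cycles.

The map (4.6) is continuous in $(x,\eta)$. We can therefore fix $\eta>0$ so small that $\langle\ell,y^{2m}\rangle\ge m\gamma/10$. For all $j\ge2m$,
$$\|y^j-\bar x^j\|\ge\frac{m\gamma}{10\sqrt2}\ge\frac{\gamma\|x^0\|\sqrt m}{10\sqrt{40}}\ge\frac{\gamma R\sqrt N}{110}.$$

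**The unit box.** As $0\in F$, every step is nonexpansive and fixes $0$, so all iterates have norm at most $\|x^0\|$. Divide $x^0$ and the data by $\|x^0\|$. Both runs then lie in $[0,1]^5$ and are unchanged if this box replaces the orthant. We still have $0\in F$, so the estimate remains valid. Finally $R>0$, since the two runs differ. ∎

**Remark 4.1.** Both examples extend to more blocks. Repeating the block in Theorem 1.2 gives the same result for every $p$. In Theorem 1.3, add a sixth unknown with starting value $0$ and append the equation $x_6=0$ to the second block. Then $\|A_1\|=\|A_2\|=1$, and further blocks consisting of this equation alone give every $p>2$.

The order $\gamma R$ in Theorem 1.1 (a) and (d) is also sharp. Take the block $A_1=(1,-1)/\sqrt2$, $\bar b^1=0$, $C_1=\mathbb R^2_+$, repeated $p$ times, and $x^0=(1,-1)$. The parameter $1$ gives $\bar x^j=0$ for $j\ge1$. The parameter $1-\gamma$ gives $y^1=(\gamma,0)$, and the sum of the coordinates never decreases. Thus $\|y^j-\bar x^j\|\ge\gamma R/2$ for all $j\ge1$.

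## 5. Conclusion

We have found the sharp worst-case order of the relaxation error of P-BIM when the blocks have a common minimizer, the noise-free parameter is constant, and all parameters stay in $[\varepsilon,2-\varepsilon]$. The term (1.4) can then be replaced by one that is bounded in $k$ and free of singular values.

This term is linear in $\gamma$ for consistent problems, and for boxes with balanced parameters. On general polytopes a factor $\sqrt{\log(1/\gamma)}$ is unavoidable, even for one equation and constant parameters. If the parameter of a single block is changed, the order can be $\sqrt\gamma$ even on a box.

The examples depend on $\gamma$ and $k$, so they limit uniform bounds and do not describe one fixed problem. We have not determined the best dependence on $p$ in Theorem 1.1 (c) and (d), nor treated the case $F=\emptyset$.
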